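# Multiple-Output Lorenz Dominance and the Transfer Principle

Claude

*Autonomous unpublished manuscript*

## a measure transportation approach

**Abstract.** In dimension one, a distribution is less unequal than another in the convex order if and only if its Lorenz curve lies above the other's. We extend this theorem of Hardy, Littlewood, Pólya, and Atkinson to every dimension, assuming only finite means. Lorenz curves are replaced with convex transport potentials, and the unit interval with a domain determined by the two distributions. Every irreducible pair in convex order admits a domain on which the two potentials are ordered pointwise and meet at the boundary. Conversely, any such configuration implies the convex order. Arbitrary pairs in convex order reduce to irreducible ones, either through an arbitrarily small flat tax or by splitting the population into groups. Under an integrability condition, the domain is unique up to translations of its connected components. The volume between the potentials yields a Gini index that is free of units and obeys the transfer principle. We also extend Shorrocks' theorem on unequal means and prove consistency of the empirical versions.

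**Keywords:** Lorenz dominance, convex order, measure transportation, Gini index, Minkowski problem.

## 1. Introduction

### 1.1. Lorenz curves and the comparison of inequality

The authority of the Lorenz curve rests on a theorem. One curve lies above another exactly when the first distribution is an averaged version of the second, that is, when all inequality-averse utilitarian planners prefer it. Averaging and unanimity still make sense when individuals hold several attributes, and they define the multivariate convex order (Kolm, 1977). To our knowledge, no pointwise comparison of multivariate Lorenz curves or surfaces has been shown to characterize that order.

Hallin and Mordant (2022) observe that a univariate Lorenz function is the convex potential of the monotone transport from the uniform distribution on $(0,1)$. They base their multivariate Lorenz potential functions on transports from the spherical uniform distribution on the unit ball. This raises the question of whether the convex order can be read from the position of one potential relative to another.

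We show that it can, provided that the reference distribution is treated as an unknown. If $X$ is strictly less unequal than $Y$, there are a probability density $\rho\le1$ and convex functions $\psi_X\ge\psi_Y$ such that
$$\nabla\psi_X\#\rho=\mathrm P_X,\qquad \nabla\psi_Y\#\rho=\mathrm P_Y,\qquad \rho=1\ \text{ on }\ \Omega:=\{\psi_X>\psi_Y\},$$
and the two potentials meet on the boundary of $\Omega$. Conversely, these relations imply the convex order. The two graphs enclose a crescent, as two classical Lorenz curves do, and its volume measures the reduction in inequality.

The freedom in the reference is necessary: every bounded connected open set of unit volume is the essentially unique domain $\Omega$ of some pair. On the real line these sets are all intervals, which is why a single reference suffices there.

### 1.2. Organisation of the paper

Section 2 reviews earlier work, and Section 3 collects the transport tools. Section 4 defines Lorenz dominance and contains the main results, Propositions 2 and 3. Uniqueness and Gini indices are treated in Section 5, estimation in Section 6, and examples in Section 7.

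## 2. A brief history of Lorenz orderings

Throughout, $X$ and $Y$ are random vectors in $\mathbb R^d$ with finite means, and $|S|$ is the volume of a set $S$. Denote by $C_Y$ the closed convex hull of the support of $\mathrm P_Y$ and by $I_Y$ its interior. Call $Y$ *nondegenerate* if $I_Y\neq\emptyset$.

Write $X\preceq Y$ (convex order) if $\mathbb EF(X)\le\mathbb EF(Y)$ for all convex $F:\mathbb R^d\to\mathbb R$. By approximation, it is enough to check smooth Lipschitz $F$. By Strassen (1965), $X\preceq Y$ if and only if there is a *martingale kernel* $(\pi_x)$, meaning that $\pi_x$ has mean $x$ and $\int\pi_x\,\mathrm P_X(\mathrm dx)=\mathrm P_Y$. By the *transfer principle* we mean monotonicity with respect to this order.

### 2.1. Traditional single-output results

For $d=1$, let $L_X(u):=\int_0^uQ_X(t)\,\mathrm dt$, where $Q_X$ is the quantile function. The theorem of Hardy, Littlewood, and Pólya (1929) and Atkinson (1970) states that
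$$X\preceq Y\iff L_X\ge L_Y\text{ on }[0,1]\ \text{ and }\ L_X(1)=L_Y(1).\tag{2.1}$$
The corresponding transfers can be chosen to preserve ranks (Fields and Fei, 1978). Dropping the equality at $u=1$ characterizes unanimous preference by increasing concave utilities (Shorrocks, 1983).

### 2.2. The multivariate case: existing criteria

Inclusion of the Lorenz zonoids of Koshevoy and Mosler (1996) amounts to convex ordering of all one-dimensional projections. For $d\ge2$ this is strictly weaker than the convex order (Elton and Hill, 1992; see also Guéant, 2026). Fan, Henry, Pass, and Rivero (2022) integrate vector quantiles over rectangles of the unit cube and obtain a new order.

The center-outward functions of Hallin and Mordant (2022) do not characterize the convex order either. Their Lorenz function equals $u\,\mathbb EX$ for centrally symmetric $X$, and their Lorenz potential function is rotation invariant. Thus $\mathcal N(0,\mathrm{diag}(1,4))$ and $\mathcal N(0,\mathrm{diag}(4,1))$ share both functions, although they are not comparable.

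Three results from outside inequality measurement come closer.

* The convex order is equivalent to the ordering of maximal covariances against *all* compactly supported references (Carlier, 2008; Wiesel and Zhang, 2023). We replace this infinite family of comparisons with a pointwise comparison on *one* reference.
* Irreducible pairs with finite second moments are joined by a Bass martingale (Backhoff-Veraguas, Beiglböck, Schachermayer, and Tschiderer, 2023). It is related to a minimization of a difference of maximal covariances (Backhoff-Veraguas, Schachermayer, and Tschiderer, 2023). That construction uses two references, linked by Gaussian convolution. Our variational problem and our use of irreducibility for compactness follow the example of these papers, with a density constraint in place of the convolution.
* When $X$ is constant, our existence and uniqueness results reduce to a case of Minkowski's theorem on surface area measures (Schneider, 2014, Chapter 8). Its functional version is the moment measure theorem of Cordero-Erausquin and Klartag (2015), for which Santambrogio (2016) gave a transport proof. We obtain a two-marginal Minkowski theorem, for the region between two convex graphs.

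## 3. Potentials with a free reference

### 3.1. Irreducible pairs

The following condition is a form of the irreducibility used in martingale transport.

**Definition 1.** Call $X$ *strictly less unequal* than $Y$, and write $X\prec Y$, if $Y$ is nondegenerate and there is a martingale kernel such that the closed convex hull of the support of $\pi_x$ is $C_Y$ for $\mathrm P_X$-a.e. $x$.

A mean lies in the relative interior of the convex hull of the support. Hence $X\prec Y$ implies $X\in I_Y$ a.s. For $0<\varepsilon<1$, let
$$X^\varepsilon:=(1-\varepsilon)X+\varepsilon\,\mathbb EX$$
be the result of a flat tax at rate $\varepsilon$ whose proceeds are shared equally.

If $Y$ is nondegenerate and $X\preceq Y^\varepsilon$, then $X\prec Y$. To see this, assume $\mathbb EY=0$. Strassen's theorem gives a kernel $\pi'$ from $\mathrm P_X$ to $\mathrm P_Y$ such that $\pi'_x$ has mean $x/(1-\varepsilon)$. Definition 1 is then satisfied by
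$$\pi_x:=(1-\varepsilon)\pi'_x+\varepsilon\,\mathrm P_Y.\tag{3.1}$$

### 3.2. References and maximal covariances

Call *reference* a probability density $\rho$ on $\mathbb R^d$ with $\rho\le1$. Call a coupling *monotone* if its support is cyclically monotone. Weak limits of monotone couplings are monotone. By McCann (1995), $\rho$ and $\mathrm P_X$ have exactly one monotone coupling, and it has the form $(Z,\nabla\psi(Z))$ with $\psi$ convex.

For $\rho$ with bounded support, put
$$T(\rho,X):=\max\{\mathbb E[Z\cdot\tilde X]:Z\sim\rho,\ \tilde X\sim\mathrm P_X\},\qquad J(\rho):=T(\rho,Y)-T(\rho,X).$$
The maximum is attained by the monotone coupling (Villani, 2009, Theorem 5.10). If $X\preceq Y$, then $J\ge0$: given an optimal $(Z,\tilde X)$, draw $\tilde Y$ from $\pi_{\tilde X}$.

Let $\psi$ be convex and finite on an open convex set $D$, and write $\psi^*(y):=\sup_{z\in D}\{z\cdot y-\psi(z)\}$. If $\nabla\psi\#\rho=\mathrm P_Y$, then $\psi^*$ is finite $\mathrm P_Y$-a.e., hence locally bounded on $I_Y$. Thus, for each compact $K\subset I_Y$, there are $r,c>0$ such that
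$$\psi(z)\ge z\cdot x+r\|z\|-c,\qquad z\in D,\ x\in K.\tag{3.2}$$

Two standard facts will be needed. The first is convexity along generalized geodesics (Ambrosio, Gigli, and Savaré, 2008, Chapter 9).

**Lemma 1.** *Let $\rho,\rho'$ be references. There is a triple $(Z,Z',\tilde X)$ with marginals $\rho,\rho',\mathrm P_X$ such that $(Z,\tilde X)$ and $(Z',\tilde X)$ are monotone and $(1-t)Z+tZ'$ has a density bounded by one for all $t\in[0,1]$.*

*Proof.* Suppose first that $\mathrm P_X$ has a density $p$. Take $Z=\nabla\phi(\tilde X)$ and $Z'=\nabla\phi'(\tilde X)$ with $\phi,\phi'$ convex. The Jacobian equation (McCann, 1997, Theorem 4.4) gives $\det\nabla^2\phi\ge p>0$ and $\det\nabla^2\phi'\ge p$ on a set of full $\mathrm P_X$-measure. By concavity of $\det^{1/d}$, the same holds for $\phi_t:=(1-t)\phi+t\phi'$. The map $\nabla\phi_t$ is injective on that set, so the area formula gives the density bound.

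In general, convolve $\mathrm P_X$ with a Gaussian whose variance tends to zero and take a weak limit point of the triples. Monotonicity and the density bounds are preserved. ∎

**Lemma 2.** *Let $D$ be open and convex. Let $0\le f\in W^{1,1}(\mathbb R^d)$ be locally Lipschitz on $D$ and zero off $D$. Then $f$ is a $W^{1,1}$-limit of nonnegative functions in $C_c^\infty(\{f>0\})$.*

*Proof.* Contracting towards a point of $D$, cutting off, and mollifying gives $0\le\zeta_j\in C_c^\infty(D)$ with $\zeta_j\to f$ in $W^{1,1}$. The functions $(\min(\zeta_j,f)-\delta)_+$ have compact support in $\{f>0\}$. They converge to $f$ in $W^{1,1}$ as $\delta\downarrow0$ and then $j\to\infty$. Mollify once more. ∎

## 4. Multiple-output Lorenz dominance

### 4.1. Lorenz representations

**Definition 2.** Let $\rho$ be a reference vanishing off an open convex set $D$. Let $\psi_X,\psi_Y:D\to\mathbb R$ be convex, with $\nabla\psi_X\#\rho=\mathrm P_X$ and $\nabla\psi_Y\#\rho=\mathrm P_Y$. Define the *Lorenz gap* $g$ as $\psi_X-\psi_Y$ on $D$ and zero elsewhere. Call $(\rho,\psi_X,\psi_Y)$ a *Lorenz representation* of $(X,Y)$ if

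* (L1) $g\ge0$;
* (L2) $\rho=1$ a.e. on the *Lorenz domain* $\Omega:=\{g>0\}$;
* (L3) $g\in W^{1,1}(\mathbb R^d)$.

Say that $X$ *Lorenz-dominates* $Y$ if such a representation exists. Call the representation *integrable* if $\|Z\|$ and $Z\cdot\nabla\psi_Y(Z)$ are integrable for $Z\sim\rho$.

The gradient of a Sobolev function vanishes a.e. on its zero set. Individuals with ranks outside $\Omega$ therefore hold the same attributes under $X$ and $Y$, and
$$\nabla g=\rho\,(\nabla\psi_X-\nabla\psi_Y)\quad\text{a.e.}\tag{4.1}$$
In particular, $\rho=\mathbf 1_\Omega$ if $\mathrm P_X$ and $\mathrm P_Y$ are mutually singular.

Condition (L3) says that the potentials also meet where $\Omega$ reaches $\partial D$. It plays the role of essential continuity in Cordero-Erausquin and Klartag (2015). Since $|\Omega|\le1$, the gap vanishes on at least half of any cube $S$ of volume two, and Poincaré's inequality gives
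$$\int_Sg\le c_d\int_S\|\nabla g\|.\tag{4.2}$$
Hence (L3) follows from (L1) and (L2) when $D=\mathbb R^d$.

For $d=1$, (4.1) gives $g=(L_X-L_Y)\circ F_\rho$, where $F_\rho$ is the distribution function of $\rho$. Conversely, one may take $\rho=\mathbf 1_{(0,1)}$, $\psi_X=L_X$, and $\psi_Y=L_Y$. Definition 2 is then exactly the classical dominance in (2.1).

**Proposition 1.** *Given a Lorenz representation, let $\psi_t:=(1-t)\psi_X+t\psi_Y$ and $X_t:=\nabla\psi_t(Z)$ with $Z\sim\rho$. Then $X_s\preceq X_t$ for $0\le s\le t\le1$. In particular, $X\preceq Y$.*

*Proof.* Let $F$ be smooth, convex, and Lipschitz, and let $v:=\nabla F\circ\nabla\psi_s$. This field is bounded. If $\psi_s$ is smooth, then $\operatorname{div}v$ is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Mollifying $\psi_s$, we obtain in all cases
$$\int v\cdot\nabla\zeta\le0,\qquad0\le\zeta\in C_c^\infty(D).\tag{4.3}$$
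By Lemma 2, this holds for $\zeta=g$. Convexity of $F$ and (4.1) yield
$$\mathbb EF(X_t)-\mathbb EF(X_s)\ge\int v\cdot(\nabla\psi_t-\nabla\psi_s)\,\rho=-(t-s)\int v\cdot\nabla g\ge0.\qquad∎$$

A Lorenz representation thus describes a redistribution from $Y$ to $X$ during which inequality decreases throughout and every individual keeps the same multivariate rank $Z$.

### 4.2. The Hardy–Littlewood–Pólya–Atkinson theorem in $\mathbb R^d$

**Proposition 2.** *If $X\prec Y$, then $X$ Lorenz-dominates $Y$. Moreover:*

* *(i) if $X\preceq Y^\varepsilon$ for some $\varepsilon\in(0,1)$, the representation can be chosen integrable;*
* *(ii) if $Y$ is bounded, it can be chosen with $D=\mathbb R^d$;*
* *(iii) if the support of $\mathrm P_X$ is a compact subset of $I_Y$, then in every representation $\rho$ has bounded support, so every representation is integrable.*

The idea is to minimize $J$ over references. No moment bound on minimizers is available in general, so we solve penalized problems and pass to the limit in their optimality conditions. The first lemma uses an auxiliary point as in Caffarelli and McCann (2010).

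**Lemma 3.** *Let $X$ and $Y$ be bounded, let $B$ be compact and convex with $|B|>1$, and let $\eta>0$. The functional $J(\rho)+\eta\int\|z\|\rho$ has a minimizer $\rho$ among references vanishing off $B$. There are convex functions $\psi_0,\psi_1$ on $\mathbb R^d$ such that $\nabla\psi_0\#\rho=\mathrm P_X$, $\nabla\psi_1\#\rho=\mathrm P_Y$, and, with $h:=\psi_1+\eta\|\cdot\|$,*
$$\psi_0\ge h,\qquad\rho=1\ \text{ a.e. on }B\cap\{\psi_0>h\}.$$
*Here $\psi_1$ is a maximum of affine functions with slopes in the support of $\mathrm P_Y$, and $\psi_0$ is Lipschitz with constant $\max(\|X\|_\infty,\|Y\|_\infty+\eta)$.*

*Proof.* The functional is weakly continuous on a weakly compact set, so a minimizer $\rho$ exists. Kantorovich duality on compact spaces gives a potential $\psi_1$ of the stated form. For every competitor $\rho'$ we have $T(\rho',Y)\le\int\psi_1\rho'+\mathbb E\psi_1^*(Y)$, with equality at $\rho$. Therefore
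$$T(\rho',X)-\int h\rho'\le\mathbb E\psi_1^*(Y)-\Big(J(\rho')+\eta\int\|z\|\rho'\Big),$$
again with equality at $\rho$. Hence $\rho$ maximizes the left-hand side.

Add an isolated point $\star$ to the support $S$ of $\mathrm P_X$. Consider the transport of Lebesgue measure on $B$ to $\mathrm P_X+(|B|-1)\delta_\star$, with gain $z\cdot x$ for $x\in S$ and gain $h(z)$ for $\star$. A plan consists of a competitor $\rho'$ and a coupling of $\rho'$ with $\mathrm P_X$, the remaining mass going to $\star$. The best gain for a given $\rho'$ is $T(\rho',X)+\int_Bh(1-\rho')$. So $\rho$, with its monotone coupling $(Z,\tilde X)$, is an optimal plan.

Duality gives continuous functions $a$ on $B$ and $b$ on $S\cup\{\star\}$, with $b(\star)=0$, such that $a(z)+b(x)\ge z\cdot x$ and $a(z)\ge h(z)$, with equality along the optimal plan. Let $\tilde\psi(z):=\max_{x\in S}\{z\cdot x-b(x)\}$, so that $\tilde\psi\le a$ on $B$. Almost surely,
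$$\tilde\psi(Z)=a(Z)\ge h(Z)\quad\text{and}\quad\tilde X\in\partial\tilde\psi(Z).$$
Also $\tilde\psi\le a=h$ a.e. on $B\cap\{\rho<1\}$. The function $\psi_0:=\max(\tilde\psi,h)$ has all the required properties. ∎

**Lemma 4.** *Let $O$ be $\mathbb R^d$ or $(-\infty,0)^d$. Let $(\rho_k)$ be a tight sequence of references vanishing off $O$, let $Z_k\sim\rho_k$, and let $f_k\ge h_k$ be finite convex functions on $\mathbb R^d$. Assume that*

* *(a) for each bounded $S\subset O$ and all large $k$, $\rho_k=1$ a.e. on $S\cap\{f_k>h_k\}$;*
* *(b) $\nabla f_k(Z_k)$ and $\nabla h_k(Z_k)$ are uniformly integrable and converge in law to $X$ and $Y$.*

*Then there is $(\rho,\psi_X,\psi_Y)$ as in Definition 2, with $D\subset O$, satisfying (L1), (L2), and $g\in W^{1,1}(O)$. Along a subsequence, $f_k-h_k\to g$ in $L^1$ on bounded subsets of $O$, and*
$$(Z_k,\nabla f_k(Z_k),\nabla h_k(Z_k))\to(Z,\nabla\psi_X(Z),\nabla\psi_Y(Z))\quad\text{in law}.$$
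*If $O=\mathbb R^d$ and $f_k,h_k$ are uniformly Lipschitz, one may take $D=\mathbb R^d$.*

*Proof.* Pass to a subsequence along which the triples converge in law. The limit $\rho$ of $\rho_k$ is a reference, and $\rho_k\to\rho$ weakly-$*$ in $L^\infty$. Let $D$ be the interior of the convex hull of the support of $\rho$. It has full $\rho$-measure.

Put $g_k:=f_k-h_k$. On a bounded subset of $O$ and for large $k$, assumption (a) gives $\nabla g_k=\rho_k(\nabla f_k-\nabla h_k)$. For measurable $N$ in that subset,
$$\int_N\|\nabla g_k\|\le\mathbb E\big[\|\nabla f_k(Z_k)\|+\|\nabla h_k(Z_k)\|;\ Z_k\in N\big],\qquad\mathbb P(Z_k\in N)\le|N|.\tag{4.4}$$
By (b), the gradients $\nabla g_k$ are equi-integrable on bounded sets. Inequality (4.2) applies to $g_k$ on each cube of volume two in $O$, for large $k$. By the Rellich and Dunford–Pettis theorems, a subsequence converges in $L^1$ on bounded sets to some $g\ge0$ with weak gradient in $L^1(O)$.

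The identity $g_k(1-\rho_k)=0$ passes to the limit, so $g(1-\rho)=0$ a.e. Hence $g=0$ a.e. off $D$ and $|\{g>0\}|\le1$. Summing (4.2) over a tiling of $O$ gives $g\in W^{1,1}(O)$.

Next, the $h_k$ are uniformly Lipschitz on compact subsets of $D$. Otherwise, along a subsequence, there are $z_k\to z\in D$ and $q_k\in\partial h_k(z_k)$ with $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to e$. Divide the monotonicity inequality
$$(q_k-\nabla h_k(Z_k))\cdot(z_k-Z_k)\ge0$$
by $\|q_k\|$ and pass to the limit in law. This gives $e\cdot Z\le e\cdot z$ a.s., which contradicts $z\in D$. The same argument applies to $f_k$.

Subtract a common constant from $f_k$ and $h_k$ so that $h_k$ vanishes at a fixed point of $D$. Since $g_k$ converges in $L^1_{\rm loc}$, both sequences have locally uniform subsequential limits $\psi_X,\psi_Y$ on $D$, and $\psi_X-\psi_Y=g$ a.e. Limits of subgradients are subgradients of the limit, which identifies the limiting law of the triples. In the uniformly Lipschitz case, the convergence holds on all of $\mathbb R^d$. ∎

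*Proof of Proposition 2.* Translating $X$ and $Y$ by the same vector adds the same linear function to both potentials. So assume $\mathbb EY=0$. Couple $X$ and $Y$ through a kernel $\pi$ as in Definition 1, and put
$$Y_k:=Y\mathbf 1_{\{\|Y\|\le k\}},\qquad X_k:=\mathbb E[Y_k\mid X].$$
These converge in $L^1$ to $Y$ and $X$. For large $k$, apply Lemma 3 to $(X_k,Y_k)$ with $\eta=1/k$ and $B_k$ the centered ball of radius $k^2$. Denote the resulting objects by $J_k,\rho_k,\psi_{0k},\psi_{1k}$. Let
$$Z_k\sim\rho_k,\qquad\tilde X_k:=\nabla\psi_{0k}(Z_k),\qquad\tilde Y_k:=\nabla\psi_{1k}(Z_k),\qquad\phi_k:=\psi_{1k}^*.$$
The function $\phi_k$ is bounded on $C_{Y_k}$. Comparison with a fixed unit cube bounds the minimal values by a constant $M$. Since $T(\rho_k,Y_k)=\mathbb E\psi_{1k}(Z_k)+\mathbb E\phi_k(Y_k)$, this bound reads
$$\mathbb E[\phi_k(Y_k)-\phi_k(X_k)]+\mathbb E[\phi_k(\tilde X_k)+\psi_{1k}(Z_k)-Z_k\cdot\tilde X_k]+\tfrac1k\mathbb E\|Z_k\|\le M.\tag{4.5}$$
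All three terms are nonnegative, the first two by the Jensen and Fenchel inequalities. We use them in turn.

*The first term bounds the potentials.* It equals $\int\Delta_k\,\mathrm{dP}_X$, where
$$\Delta_k(x):=\mathbb E[\phi_k(Y_k)\mid X=x]-\phi_k(x_k)\ge0,\qquad x_k:=\int_{\|y\|\le k}y\,\pi_x(\mathrm dy).$$
By Fatou's lemma, we can fix $x$, with $\pi_x$ as in Definition 1, and a subsequence along which $\Delta_k(x)\le M'<\infty$. We have $x_k\to x\in I_Y$, and each compact subset of $I_Y$ is eventually contained in $C_{Y_k}$. So for large $k$ we can choose $p_k\in\partial\phi_k(x_k)$. Then
$$\bar\phi_k(y):=\phi_k(y)-\phi_k(x_k)-p_k\cdot(y-x_k)\ge0,\qquad\int_{\|y\|\le k}\bar\phi_k\,\mathrm d\pi_x\le M'.$$

Consider the means of the compactly supported probability measures having a bounded density with respect to $\pi_x$. They form a convex set whose closure contains the support of $\pi_x$. This set therefore contains $I_Y$. Jensen's inequality gives $\limsup_k\bar\phi_k(w)<\infty$ for every $w\in I_Y$. Each compact subset of $I_Y$ lies in a polytope with vertices in $I_Y$, so the $\bar\phi_k$ are eventually uniformly bounded on it.

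*The second term gives tightness.* Let $K\subset I_Y$ be compact. Choose $r,c>0$ such that $\bar\phi_k\le c$ on the closed $r$-neighborhood of $K$ for large $k$. For $x'\in K$ and $z\in\mathbb R^d$, take $w$ with $\|w-x'\|=r$ and $(z-p_k)\cdot(w-x')=r\|z-p_k\|$. From $\psi_{1k}(z)\ge z\cdot w-\phi_k(w)$ we get
$$\phi_k(x')+\psi_{1k}(z)-z\cdot x'\ge\bar\phi_k(x')-\bar\phi_k(w)+r\|z-p_k\|\ge r\|z-p_k\|-c.$$
Hence $\mathbb E[\|Z_k-p_k\|;\ \tilde X_k\in K]\le(M+c)/r$. Since $\tilde X_k\to X$ in law and $X\in I_Y$ a.s., the sequence $Z_k-p_k$ is tight.

*The third term removes the constraint $B_k$.* Tightness and $\mathbb E\|Z_k\|\le Mk$ imply $\|p_k\|=O(k)$. Thus $B_k-p_k$ eventually contains any bounded set. Apply Lemma 4 with $O=\mathbb R^d$ to the references $\rho_k(\cdot+p_k)$ and the functions
$$f_k:=\psi_{0k}(\cdot+p_k),\qquad h_k:=\psi_{1k}(\cdot+p_k)+\tfrac1k\|\cdot+p_k\|.$$
This yields a Lorenz representation. If $Y$ is bounded, these functions are uniformly Lipschitz, which proves (ii).

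For (i), use the kernel (3.1) and put $m_k:=\mathbb EY_k\to0\in I_Y$. Then $X_k\preceq(1-\varepsilon)Y_k+\varepsilon m_k$, so
$$M\ge J_k(\rho_k)\ge\varepsilon\big(T(\rho_k,Y_k)-m_k\cdot\mathbb EZ_k\big)=\varepsilon\,\mathbb E[(Z_k-p_k)\cdot(\tilde Y_k-m_k)].$$
Since $Z_k-p_k\in\partial\bar\phi_k(\tilde Y_k)$ and $\bar\phi_k\ge0$, we have $(Z_k-p_k)\cdot(w-\tilde Y_k)\le\bar\phi_k(w)$ for all $w$. Letting $w$ range over a small ball around $m_k$ gives
$$(Z_k-p_k)\cdot(\tilde Y_k-m_k)\ge r\|Z_k-p_k\|-c$$
for some $r,c>0$ and all large $k$. In the limit, $Z\cdot\nabla\psi_Y(Z)\ge r\|Z\|-c$ a.s., and $\mathbb E[Z\cdot\nabla\psi_Y(Z)]\le M/\varepsilon$ by Fatou's lemma. This proves (i).

For (iii), take any representation, fix $z_0\in D$, and apply (3.2) with $K$ the support of $\mathrm P_X$. For $\rho$-a.e. $z$, the point $x=\nabla\psi_X(z)$ lies in $K$, and
$$z\cdot x+r\|z\|-c\le\psi_Y(z)\le\psi_X(z)\le\psi_X(z_0)+x\cdot(z-z_0).$$
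This bounds $\|z\|$. ∎

We can now characterize the convex order itself. If $Y$ is degenerate, the statement applies within the affine hull of its support.

**Proposition 3.** *For nondegenerate $Y$, the following are equivalent:*

* *(a) $X\preceq Y$;*
* *(b) $X^\varepsilon$ Lorenz-dominates $Y$ for every $\varepsilon\in(0,1)$;*
* *(c) $X$ and $Y$ can be defined jointly with a group label $\xi$ such that, almost surely, the law of $X$ given $\xi$ Lorenz-dominates the law of $Y$ given $\xi$, within the affine hull of the latter's support.*

In (c), a point mass dominates itself by convention.

*Proof.* If (a) holds, then $X^\varepsilon\preceq Y^\varepsilon$, so $X^\varepsilon\prec Y$. Proposition 2 gives (b), with integrable representations.

For (c), we use Theorem 2.1 of De March and Touzi (2019). For any pair in convex order with finite means, it provides a martingale kernel with the following properties. The closed convex hull $C(x)$ of the support of $\pi_x$ is a universally measurable function of $x$, with values in a Polish space of closed convex sets. The relative interiors of the sets $C(x)$ form a partition of $\mathbb R^d$. Couple $X$ and $Y$ by this kernel and let $\xi:=C(X)$. Given $\xi=C$, the law of $Y$ and almost all $\pi_x$ have closed convex support $C$. So either $C$ is a point, or the conditional laws satisfy Definition 1 in the affine hull of $C$. Proposition 2 gives (c).

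Conversely, (b) and (c) each imply (a) by Proposition 1, because the convex order is preserved under $L^1$-limits and mixtures. ∎

### 4.3. Generalized Lorenz dominance

When the means differ, the classical curves meet at one end only. In $\mathbb R^d$, the role of the free end is played by the faces of an orthant.

**Definition 3.** Let $O:=(-\infty,0)^d$. Say that $X$ *generalized-Lorenz-dominates* $Y$ if Definition 2 holds with $D\subset O$ and with (L3) replaced by $g\in W^{1,1}(O)$.

For $d=1$, this is Shorrocks' condition $L_X\ge L_Y$. Write $\mathbf 1:=(1,\dots,1)$, and read vector inequalities componentwise.

**Proposition 4.** *We have $\mathbb EU(X)\ge\mathbb EU(Y)$ for all nondecreasing concave $U:\mathbb R^d\to\mathbb R$ if and only if $X+\varepsilon\mathbf 1$ generalized-Lorenz-dominates $Y$ for every $\varepsilon>0$.*

*Proof.* For sufficiency, we may take $F=-U$ smooth and Lipschitz. Given a representation of $(X+\varepsilon\mathbf 1,Y)$, define $v$ as in Proposition 1 with $s=0$. Then $v\le0$. The cutoffs
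$$\chi_j(z):=\prod_i\min\big(1,(-jz_i-1)_+\big)$$
vanish near $\partial O$ and satisfy $\nabla\chi_j\le0$. By Lemma 2, (4.3) applies to $\chi_jg$, so
$$0\ge\int v\cdot\nabla(\chi_jg)\ge\int\chi_j\,v\cdot\nabla g\longrightarrow\int_Ov\cdot\nabla g.$$
As in Proposition 1, $\mathbb EF(X+\varepsilon\mathbf 1)\le\mathbb EF(Y)$. Let $\varepsilon\downarrow0$.

For necessity, there is a coupling with $\mathbb E[Y\mid X]\le X$ (Shaked and Shanthikumar, 2007, Theorem 7.A.2). With $Y_k$ as before, let
$$X_k:=\mathbb E[Y_k\mid X]+\min\big(X-\mathbb E[Y\mid X],\,k\mathbf 1\big)+\varepsilon\mathbf 1.$$
Then $X_k$ is bounded, $X_k\to X+\varepsilon\mathbf 1$ in $L^1$, and $\mathbb E[Y_k\mid X_k]\le X_k-\varepsilon\mathbf 1$. Apply Lemma 3 with $B_k=[-k,0]^d$ and $\eta=1/k$. Couple $Z_k\sim\rho_k$ optimally with $X_k$, and independently of $Y_k$ given $X_k$. Since $Z_k\le0$,
$$J_k(\rho_k)\ge\mathbb E[Z_k\cdot(Y_k-X_k)]\ge\varepsilon\,\mathbb E\|Z_k\|.$$
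Comparison with $[-1,0]^d$ bounds the left-hand side, so $(\rho_k)$ is tight. Apply Lemma 4 on $O$. ∎

## 5. Uniqueness and multivariate Gini indices

### 5.1. The volume between two Lorenz potentials

For $X\preceq Y$, define
$$\Gamma(X,Y):=\frac1d\inf\{J(\rho):\rho\text{ a reference with bounded support}\}\ge0.$$

**Proposition 5.**

* *(i) Every Lorenz representation satisfies $\int g\le\Gamma(X,Y)$, with equality if it is integrable.*
* *(ii) Let $(\rho,\psi_X,\psi_Y)$ and $(\rho',\psi_X',\psi_Y')$ be integrable representations of $(X,Y)$, and let $\Omega_j$ be the connected components of $\Omega$. There are vectors $\tau_j$ and a coupling $(Z,Z')$ of $\rho$ and $\rho'$ such that, almost surely,*
$$\nabla\psi_X'(Z')=\nabla\psi_X(Z),\qquad\nabla\psi_Y'(Z')=\nabla\psi_Y(Z),\qquad g'(Z')=g(Z),$$
*and $Z'=Z+\tau_j$ on $\{Z\in\Omega_j\}$.*

In particular, the law of $(\nabla\psi_X(Z),\nabla\psi_Y(Z))$ is the same for all integrable representations. Call it the *Lorenz coupling* of $X$ and $Y$.

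*Proof.* Realize $X=\nabla\psi_X(Z)$ and $Y=\nabla\psi_Y(Z)$ with $Z\sim\rho$.

*Step 1: the lower bound.* This step adapts Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986, Appendix I). Let $\hat\rho$ be a reference with bounded support, and couple $\hat Z\sim\hat\rho$ with $(Z,X)$ by Lemma 1. Let $\mathcal F$ be the class of $f\in W^{1,1}(\mathbb R^d)$ that are locally Lipschitz on $D$ and satisfy $0\le f\le g$. Define a continuous linear functional on $W^{1,1}(\mathbb R^d)$ by
$$\beta(f):=-\mathbb E[\hat Z\cdot\nabla f(Z)]-d\int f.$$
For $0\le\zeta\in C_c^\infty(\Omega)$, Lemma 1 and (L2) give
$$\mathbb E[\zeta(Z+t(\hat Z-Z));\ Z\in\operatorname{supp}\zeta]\le\int\zeta,$$
with equality at $t=0$. Differentiating at $t=0$ and using $\int z\cdot\nabla\zeta=-d\int\zeta$ shows that $\beta(\zeta)\ge0$. Lemma 2, applied to $f$ and to $g-f$, yields
$$0\le\beta(f)\le\beta(g)\quad(f\in\mathcal F),\qquad d\int g+\beta(g)=\mathbb E[\hat Z\cdot Y]-T(\hat\rho,X)\le J(\hat\rho).\tag{5.1}$$
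Hence $\int g\le\Gamma(X,Y)$. No integrability has been used.

*Step 2: the upper bound.* Let the primed representation be integrable, with $Z'\sim\rho'$, $X':=\nabla\psi_X'(Z')$, $Y':=\nabla\psi_Y'(Z')$, and $\phi':=(\psi_Y')^*$. We have $\psi_Y'(Z')+\phi'(Y')=Z'\cdot Y'$. Both functions have affine minorants, so both terms are integrable. Since $X\preceq Y$, the variable $\phi'(X')$ is integrable too. The bounds
$$\psi_X'(Z')+(\psi_X')^*(X')=Z'\cdot X'\le\psi_Y'(Z')+\phi'(X')$$
then show that $Z'\cdot X'$ is integrable. Thus $z\cdot\nabla g'\in L^1$, and integration by parts with a cutoff gives
$$\mathbb E[Z'\cdot(Y'-X')]=-\int z\cdot\nabla g'=d\int g'.\tag{5.2}$$

We approximate $\rho'$ by references $\hat\rho_k$ with bounded support. If $\rho'$ already has bounded support, take $\hat\rho_k=\rho'$. Otherwise the open convex set $D'$ is unbounded, so it contains a compact $S$ with $|S|>1$. In that case take
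$$\hat\rho_k:=\rho'\mathbf 1_{\{\|z\|\le k\}}+\eta_k(1-\rho')\mathbf 1_S,$$
where $\eta_k\to0$ makes the total mass one. Then $\int\psi_Y'\hat\rho_k\to\int\psi_Y'\rho'$. Changing $Z'$ only on $\{\|Z'\|>k\}$ shows that $\liminf_kT(\hat\rho_k,X)\ge\mathbb E[Z'\cdot X']$.

Let $\hat Z_k$ and $\beta_k$ be given by Step 1 for $\hat\rho_k$, and put
$$\delta_k:=\mathbb E[\psi_Y'(\hat Z_k)+\phi'(Y)-\hat Z_k\cdot Y].$$
The integrand is nonnegative. By (5.1) and (5.2),
$$d\int g+\beta_k(g)+\delta_k=\int\psi_Y'\hat\rho_k+\mathbb E\phi'(Y)-T(\hat\rho_k,X)\le d\int g'+o(1).\tag{5.3}$$
The middle expression is at least $J(\hat\rho_k)$. Hence $\Gamma(X,Y)\le\int g'$, which proves (i).

*Step 3: the coupling.* Now let both representations be integrable. Then $\int g=\int g'$, so (5.3) gives $\beta_k(g)\to0$ and $\delta_k\to0$. Along a subsequence, $(Z,\hat Z_k,X,Y)$ converges in law to some $(Z,Z',X,Y)$ with $Z'\sim\rho'$. The pair $(Z',X)$ is monotone, so $X=\nabla\psi_X'(Z')$. The integrand of $\delta_k$ is lower semicontinuous on $D'\times\mathbb R^d$, so it vanishes a.s. in the limit. This means $Y=\nabla\psi_Y'(Z')$. Finally, $(Z+Z')/2$ has density at most one.

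*Step 4: local rigidity.* Fix $z_0\in\Omega$. Let $\ell$ be a supporting affine function of $\psi_X$ at $z_0$, with slope $x$. Put
$$f:=(\ell-\psi_Y)_+\mathbf 1_D,\qquad\omega:=\{f>0\}.$$
The set $\omega\subset\Omega$ is an open convex neighborhood of $z_0$. It has finite volume, so it is bounded.

We check that $f\in\mathcal F$. Clearly $0\le f\le g$. Take $\zeta_j\to g$ as in Lemma 2. The functions $(\zeta_j-\psi_X+\ell)_+$, extended by zero, are Lipschitz and converge to $f$ in $L^1$. Their gradients are bounded by $\|\nabla\zeta_j\|+\|\nabla\psi_X-x\|\mathbf 1_\Omega$, which converges in $L^1$. Hence $f\in W^{1,1}(\mathbb R^d)$.

For any unit vector $e$, the function $e\cdot\nabla f$ has integral zero and does not vanish identically. Since $\nabla f(Z)=x-Y$ on $\{Z\in\omega\}$, we get $\mathbb P(e\cdot(Y-x)>0)>0$. Thus $x\in I_Y$. By (3.2), $\psi_Y'-\ell$ is bounded below and has bounded sublevel sets. We can therefore choose a constant $c$ such that $f':=(\ell+c-\psi_Y')_+\mathbf 1_{D'}$ satisfies $\int f'=\int f=:V$.

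Let $\mathcal K$ be the closure of $\{(z,s):-f(z)<s<0\}$, and define $\mathcal K'$ from $f'$ in the same way. These are convex bodies of volume $V$ in $\mathbb R^{d+1}$. Let $H'$ be the support function of $\mathcal K'$ and $\sigma$ the surface area measure of $\mathcal K$. Minkowski's first inequality (Schneider, 2014, Theorem 7.2.1) gives
$$\int H'\,\mathrm d\sigma\ge(d+1)V,$$
with equality only if the two bodies are translates.

Because $f\in W^{1,1}(\mathbb R^d)$, the vertical part of $\partial\mathcal K$ has zero area. The top face contributes nothing to the integral, since $H'(0,1)=0$. On the lower surface we use $H'(y-x,-1)\le\phi'(y)+\ell(0)+c$. This gives
$$\begin{aligned}\int H'\,\mathrm d\sigma&=\mathbb E[H'(Y-x,-1);\ Z\in\omega]\\&\le\mathbb E[\hat Z_k\cdot(Y-x)+(\ell+c-\psi_Y')(\hat Z_k);\ Z\in\omega]+\delta_k\\&\le dV+\beta_k(f)+\mathbb E[f'(\hat Z_k);\ Z\in\omega]+\delta_k.\end{aligned}$$
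By (5.1), $\beta_k(f)\to0$. The functions $f'$ and $\mathbf 1_\omega$ are bounded and a.e. continuous. Letting $k\to\infty$,
$$(d+1)V\le\int H'\,\mathrm d\sigma\le dV+\mathbb E[f'(Z');\ Z\in\omega]\le dV+\int f'=(d+1)V.$$

Equality holds throughout. Both top faces lie at height zero, so $\mathcal K'=\mathcal K+(\tau,0)$ for some $\tau$, and $\{f'>0\}=\omega+\tau$. Equality in the last inequality forces the law of $Z'$ on the event $\{Z\in\omega\}$ to have density one on $\omega+\tau$. Its total mass is $|\omega|$. Hence, given $Z\in\omega$, both $Z$ and $Z'-\tau$ are uniform on $\omega$. Their midpoint lies in $\omega$ and has conditional density at most $1/|\omega|$, so it is also uniform. Comparing second moments through the parallelogram identity gives $Z'=Z+\tau$ a.s. on $\{Z\in\omega\}$.

*Step 5: conclusion.* The vector $\tau$ is locally constant on $\Omega$, so it takes a single value $\tau_j$ on $\Omega_j$. The open set $\Omega_j+\tau_j$ lies in the closure of $D'$, hence in $D'$. By Step 3, $\nabla g'(\cdot+\tau_j)=\nabla g$ a.e. on $\Omega_j$. Thus $g'(\cdot+\tau_j)=g+c_j$ there.

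We have $\inf_{\Omega_j}g=0$. This follows by continuity if $\Omega_j\ne D$, and from (L3) if $\Omega_j=D$. Hence $c_j\ge0$, so $g'(Z')\ge g(Z)$ a.s. Both sides have expectation $\Gamma(X,Y)$, so they are equal. ∎

**Remark 1.** By Proposition 2, integrable representations exist for all the pairs in Proposition 3(b) and for all strictly ordered finite populations. We do not know whether uniqueness holds without integrability.

### 5.2. A Gini index satisfying the transfer principle

**Definition 4.** For $Y\ge0$ with mean $m=(m_1,\dots,m_d)$, all $m_i>0$, call
$$G_Y:=\frac{d+1}{(d!\,m_1\cdots m_d)^{1/d}}\ \Gamma(m,Y)$$
the *Lorenz-volume Gini index* of $Y$.

For nondegenerate $Y$, $\Gamma(m,Y)$ is the volume between the potential of $Y$ and the plane of perfect equality. For $d=1$, $G_Y$ is the classical Gini coefficient.

**Proposition 6.** *The index $G_Y$ lies in $[0,1]$ and is unchanged when the attributes are rescaled separately. For $X\preceq Y$ with common mean $m$,*
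$$\Gamma(m,Y)\ge\Gamma(m,X)+\Gamma(X,Y).$$
*In particular, $G_X\le G_Y$, and the inequality is strict if $X\prec Y$.*

*Proof.* For an invertible matrix $A$, the map $z\mapsto|\det A|^{-1/d}A^\top z$ preserves volume. Hence
$$\Gamma(AX+b,AY+b)=|\det A|^{1/d}\,\Gamma(X,Y),$$
which gives invariance under rescaling. We may thus assume $m=\mathbf 1$. Let $\rho$ be uniform on the simplex $\{z\le0:\sum_i|z_i|\le(d!)^{1/d}\}$, which has unit volume. Then $T(\rho,Y)\le0$ and $T(\rho,m)=-d\,(d!)^{1/d}/(d+1)$, so $G_Y\le1$.

The displayed inequality holds because the infimum of a sum is at least the sum of the infima. If $X\prec Y$, then $\mathrm P_X\ne\mathrm P_Y$ by the strict Jensen inequality. The gap given by Proposition 2 is therefore not identically zero, and $\Gamma(X,Y)\ge\int g>0$. ∎

**Remark 2.** Like other volume-based indices, $G_Y$ vanishes when $Y$ lies in a hyperplane. It should then be computed from a nondegenerate subset of the attributes.

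## 6. Estimation

Let $X$ and $Y$ have mean zero, and consider i.i.d. samples of size $n$ from $\mathrm P_X$ and $\mathrm P_Y$. Let $X^{(n)}$ and $Y^{(n)}$ follow the two empirical distributions, each centered at its sample mean.

**Proposition 7.** *Assume that $X\prec Y$ and that the support of $\mathrm P_X$ is a compact subset of $I_Y$. Then, almost surely, $X^{(n)}\prec Y^{(n)}$ for all large $n$, $\Gamma(X^{(n)},Y^{(n)})\to\Gamma(X,Y)$, and the empirical Lorenz couplings converge weakly to the Lorenz coupling of $X$ and $Y$.*

*Proof.* Work on the almost sure event on which both centered empirical distributions converge in the $1$-Wasserstein distance.

We first make an observation. If $F_n\ge0$ are convex and $\mathbb EF_n(Y^{(n)})$ is bounded, then the $F_n$ are eventually uniformly bounded on each compact $K\subset I_Y$. Indeed, $K$ is interior to the convex hull of finitely many support points of $\mathrm P_Y$. By Markov's inequality, small balls around these points contain points at which $F_n$ is bounded, and the convex hull of the latter still contains $K$.

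We claim that there is $\varepsilon>0$ such that $X^{(n)}\preceq(1-\varepsilon)Y^{(n)}$ for all large $n$. Otherwise, along a subsequence, there are $\lambda_n\uparrow1$ and convex $F_n$ which, after normalization, satisfy
$$F_n\ge0=F_n(0),\qquad\mathbb EF_n(Y^{(n)})<\mathbb EF_n(X^{(n)}/\lambda_n)=1.$$
By the observation, a further subsequence converges locally uniformly on $I_Y$ to a convex $F$, and $\mathbb EF(X)=1$. Since $F_n(sy)\le F_n(y)$ for $0<s<1$, Fatou's lemma gives $\mathbb EF(sY)\le1$. Extend $F$ to $C_Y$ by radial limits. Then $\mathbb EF(Y)\le1$, so Jensen's inequality is an equality for almost all $\pi_x$ in Definition 1. This forces $F$ to be affine on $I_Y$. As $F\ge0=F(0)$, we get $F=0$, a contradiction.

For large $n$, $Y^{(n)}$ is nondegenerate, so $X^{(n)}\prec Y^{(n)}$. Proposition 2 gives representations $(\rho_n,f_n,h_n)$ on $\mathbb R^d$ with $\rho_n$ of bounded support. Translate them and add constants so that $h_n^*\ge0=h_n^*(0)$. Then $h_n\ge0$. With $Z_n\sim\rho_n$, the claim, (5.2), and Proposition 5 give
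$$\varepsilon\big(\mathbb Eh_n(Z_n)+\mathbb Eh_n^*(Y^{(n)})\big)=\varepsilon\,T(\rho_n,Y^{(n)})\le d\,\Gamma(X^{(n)},Y^{(n)})=O(1).$$
By the observation, $h_n^*$ is uniformly bounded near the origin. Hence $h_n\ge r\|\cdot\|-c$ for some $r,c>0$, and $(\rho_n)$ is tight.

By Lemma 4, every subsequence has a further subsequence converging to a representation of $(X,Y)$. That representation is integrable by Proposition 2(iii). By (4.2), (4.4), and tightness, the integrals of $f_n-h_n$ outside large balls are uniformly small. Thus $\int(f_n-h_n)\to\int g$. Proposition 5 identifies both the limiting volume and the limiting coupling. ∎

## 7. Examples

### 7.1. Finite populations

Let $y_1,\dots,y_n$ affinely span $\mathbb R^d$, and let $x_i=\sum_jb_{ij}y_j$, where $(b_{ij})$ is doubly stochastic with positive entries. Assume that the $2n$ points are distinct. Then there are numbers $\alpha_i,\gamma_j$ such that the polyhedral region
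$$\Big\{(z,s):\ \max_j\,(y_j\cdot z-\gamma_j)<s<\max_i\,(x_i\cdot z-\alpha_i)\Big\}$$
is bounded, and each of its $n$ lower and $n$ upper faces projects onto a set of volume $1/n$.

Indeed, the potential $\psi_Y$ constructed in Proposition 2(ii) is a limit of maxima of affine functions with slopes $y_j$, so it is again such a maximum. The function $\max_i\{x_i\cdot z-\psi_X^*(x_i)\}$ is at most $\psi_X$ and equals it on $\Omega$. Finally, $\rho=\mathbf 1_\Omega$ by mutual singularity, and $\Omega$ is bounded by Proposition 2(iii). For $d=1$, this is the region between two polygonal Lorenz curves.

### 7.2. Every shape occurs

Let $\Omega$ be any bounded connected open set of unit volume. Choose a smooth $g\ge0$ with $\{g>0\}=\Omega$ and Hessian of norm at most one. Put $\psi_Y(z):=\|z\|^2/2$ and $\psi_X:=\psi_Y+g$. With $\rho=\mathbf 1_\Omega$, this is an integrable Lorenz representation of $Y\sim\mathbf 1_\Omega$ and $X=Y+\nabla g(Y)$. By Proposition 5, every integrable representation of this pair has a reference that is uniform on a translate of $\Omega$. Neither the ball, nor the cube, nor the class of all convex domains is therefore sufficient when $d\ge2$.

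### 7.3. An untouched attribute

Let $d\ge2$, $X\preceq Y$, and $\mathrm P_X\ne\mathrm P_Y$, and suppose that the first components of $X$ and $Y$ have the same law. For $\rho$ uniform on $[0,t^{1-d}]\times[0,t]^{d-1}$, both $T(\rho,X)$ and $T(\rho,Y)$ are within $O(t)$ of the same univariate maximal covariance. Thus $\Gamma(X,Y)=0$. By Proposition 5(i), any representation would have $g=0$, which is impossible. The flat tax in Proposition 3(b) and the groups in Proposition 3(c) cannot simply be omitted.

### 7.4. Perfect equality and center-outward regions

Let $Y$ be absolutely continuous and $X\equiv\mathbb EY$. Then $\rho=\mathbf 1_\Omega$ and $\psi_X$ is affine on the convex hull of $\Omega$. So $\Omega$ is a bounded convex set of unit volume on which $g$ is concave. The images under $\nabla\psi_Y$ of the superlevel sets of $g$ form nested regions, whose probabilities equal the volumes of those sets. By uniqueness and the change of variables in Proposition 6, these regions are affine equivariant up to null sets.

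For spherical $Y$, the radial transport from the ball of unit volume is a representation. The regions are then the center-outward quantile regions used by Hallin and Mordant (2022). In general, they provide a notion of middle class that does not depend on the units of measurement.
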